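\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{Global Convergence of Retraction-Free EXTRA\\ for Low-Rank Matrix Completion from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
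\maketitle

\begin{abstract}
Low-rank matrix completion, posed as a least-squares problem over the column space, is a standard test for decentralized methods on the Stiefel manifold. The theory of these methods does not cover it: the objective is discontinuous, and a stationary point need not complete the matrix. We prove that the RF-EXTRA method of Li and Hu, run without modification from a uniformly random point, solves this problem globally with high probability. For a $\mu$-incoherent $d\times T$ matrix of rank $r$ and condition number $\kappa$, a sample of $(d+T)\,\mathrm{poly}(\mu,r,\kappa,\log(d+T))$ random entries suffices, on every connected network and for every partition of the columns. Convergence is linear, and recovery is exact without noise and stable under small noise. No spectral initialization, regularizer, or sample splitting is used. The result also holds for gradient tracking and for centralized Riemannian gradient descent. The proof combines an auxiliary recursion whose unstable variables are periodically reset with a reflection argument that bounds the sampling error relative to the signal in every direction.
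\end{abstract}

\section{Introduction}

Many learning tasks ask a network of agents to agree on a low-dimensional subspace while keeping their data local. Representing the subspace by an orthonormal basis leads to optimization over
\[
\St(d,r)=\{X\in\R^{d\times r}:X^\top X=I_r\}.
\]
Li and Hu \cite{LH} introduced RF-EXTRA for such problems. It sends one $d\times r$ matrix per iteration and never orthogonalizes. For local objectives with Lipschitz gradients, they proved an $\mathcal O(1/K)$ stationarity rate.

One of their two applications is low-rank matrix completion (LRMC). The columns $y_1,\dots,y_T$ of a nearly low-rank matrix are distributed among the agents, and only the entries selected by a diagonal mask $D_j$ are observed in column $j$. The agents solve
\begin{equation}\label{eq:problem}
\min_{X\in\St(d,r)}\ \sum_{j=1}^T\ \min_{v\in\R^r}\|D_j(Xv-y_j)\|^2 .
\end{equation}
RF-EXTRA performs well on \eqref{eq:problem}, but the stationarity theorem does not explain why. The objective can jump where a submatrix $D_jX$ loses rank, so the smoothness hypothesis fails. Moreover, the purpose of the computation is to recover the matrix, and stationarity does not imply recovery.

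Both difficulties are present even with one agent. The iterates depend on the masks, yet all $T$ submatrices $D_jX$ must remain well conditioned. A random start has overlap of order $d^{-1/2}$ with the true subspace, whereas a nearly linear number of samples determines the gradient only to inverse polylogarithmic accuracy. The trajectory may then pass near $r$ successive saddles, with no new randomness to help it leave them. Finally, the objective is scale invariant, so the dynamics cannot be linearized by starting near zero. We are led to the following question:

\begin{center}
\emph{Does RF-EXTRA, started at random and run on the unregularized problem \eqref{eq:problem},\\ recover the matrix from a nearly linear number of entries?}
\end{center}

\subsection{Related Work}

\subsubsection{Decentralized optimization on the Stiefel manifold}

Methods based on retractions or projections are studied in \cite{CGHS,DH,REXTRA}. RF-EXTRA \cite{LH} avoids these operations by combining EXTRA \cite{EXTRA} with the approximate augmented Lagrangian approach of \cite{WL}, and \cite{PLADOS} develops a stochastic retraction-free method. A gossip scheme for subspace learning appears in \cite{MKJS}. These works analyze convergence to stationarity for smooth objectives.

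\subsubsection{Matrix completion on the Grassmann manifold}

Dai, Kerman, and Milenkovic \cite{DKM} identified the discontinuity of \eqref{eq:problem} as an obstacle to performance guarantees. They changed the objective and obtained guarantees for rank one and for full observation. Other work regularizes the problem \cite{BA,LAJ}. Keshavan, Montanari, and Oh \cite{KMO} proved recovery for a regularized two-sided formulation with a spectral start. For the loss in \eqref{eq:problem} itself, Balzano and Wright \cite{BW} proved local convergence of a streaming method. Abbasi and Vaswani \cite{AV} proved recovery for a federated gradient method that uses a spectral start and fresh samples in every iteration. Theirs is the closest earlier result for \eqref{eq:problem}.

\subsubsection{Implicit regularization and random initialization}

Factorized objectives have no spurious local minima after suitable regularization \cite{GLM,GJZ}. Leave-one-out arguments remove the regularizer when a good start is available \cite{MWCC}. Cai, Lu, and You \cite{CLY} recently reached a sample size linear in the rank with a multiscale initialization. Unregularized gradient descent from a \emph{small} start was analyzed for symmetric factorizations in \cite{KC,MF}. For phase retrieval, Chen, Chi, Fan, and Ma \cite{CCFM} treated a random start of natural size by means of random-sign sequences.

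We borrow the leave-one-out principle from \cite{MWCC}, and our use of symmetry is in the spirit of \cite{CCFM}. Uniform control over the low-dimensional coefficients of an iteration is also used in the analysis of approximate message passing \cite{LW}. The Riccati structure of the fully observed dynamics is classical \cite{YHM}.

\subsection{Contribution}

We answer the question affirmatively.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that randomly initialized RF-EXTRA converges linearly to the true column space from $(d+T)\,\mathrm{poly}(\mu,r,\kappa,\log(d+T))$ entries. It applies to every incoherent matrix and every sufficiently small constant stepsize. The sample size does not depend on the network, the partition, or the target accuracy. To our knowledge, this is the first recovery guarantee for a gradient method on \eqref{eq:problem} from a random start with a nearly linear sample, even in the centralized case (Corollary~\ref{cor:other}).

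\item The proof rests on two devices. First, we treat the signal and Gram matrices as separate variables and reset them periodically. The resulting recursion is stable near saddles and reproduces the true trajectory for one choice of a few parameters. Second, we compare each choice of parameters with its reflections. This converts an absolute bound on the sampling error into a relative one and handles all saddles at once.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} specializes RF-EXTRA to LRMC. Section~\ref{sec:theory} proves global convergence. Section~\ref{sec:other} treats two other methods, and Section~\ref{sec:conclusion} closes with open questions.

\subsection{Notation}

Agents are indexed by $i,l\in[n]$, rows by $a\in[d]$, and columns by $j\in[T]$. We set $m:=d+T$. The rows of $X\in\R^{d\times r}$ are $x_a^\top$, and
\[
\|X\|_\row:=\sqrt d\,\max_a\|x_a\|\ \ge\ \|X\|_F .
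\]
The spectral norm is $\|\cdot\|_2$. Pairs of matrices carry the Frobenius norm, and Lipschitz constants refer to that norm unless stated otherwise. Bold letters stack the variables of all agents, bars denote averages over agents, and $\mathbf W=W\otimes I_d$, $\mathbf V=V\otimes I_d$. We write $\sym(Y)=(Y+Y^\top)/2$ and $d_s(X,U)=\min_{Q\in O(r)}\|X-UQ\|_F$.

\section{RF-EXTRA for Decentralized Low-Rank Matrix Completion}\label{sec:method}

Let $A=[y_1,\dots,y_T]$. Let $\Omega=(\omega_{aj})\in\{0,1\}^{d\times T}$ be a mask with sampling rate $p$, and let $D_j=\operatorname{diag}(\omega_{1j},\dots,\omega_{dj})$. Agent $i$ owns the columns in $\mathcal C_i$, where $\mathcal C_1,\dots,\mathcal C_n$ is a fixed partition of $[T]$. Put
\[
\ell_j(X):=\frac1{2p}\min_v\|D_j(Xv-y_j)\|^2,\qquad
f_i:=n\sum_{j\in\mathcal C_i}\ell_j,\qquad
f:=\frac1n\sum_{i=1}^nf_i .
\]
Up to a constant factor, this is the objective in \cite[Section~4.2]{LH}.

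To see the discontinuity, suppose that $D_jy_j\ne0$ and take $X\in\St(d,r)$ with $D_jX=0$. Then $\ell_j(X)>0$. Adding an arbitrarily small multiple of $D_jy_j$ to one column of $X$ and normalizing makes $\ell_j$ vanish. The other terms are upper semicontinuous, so they cannot cancel this jump.

Where $D_jX$ has rank $r$, the function $\ell_j$ is smooth and
\begin{equation}\label{eq:grad}
\nabla\ell_j(X)=p^{-1}D_j(Xv_j-y_j)v_j^\top,\qquad
v_j=v_j(X):=(X^\top D_jX)^{-1}X^\top D_jy_j .
\end{equation}
With $N=X^\top X$ and a penalty $\beta>0$, the local map of \cite{LH} is
\[
H_i(X)=\nabla f_i(XN)\frac{3I_r-N}{2}-X\sym\bigl(X^\top\nabla f_i(XN)\bigr)+\beta X(N-I_r).
\]
Formula \eqref{eq:grad} gives $X^\top\nabla f_i(X)=0$ and $\nabla f_i(XN)=\nabla f_i(X)N^{-1}$. Hence
\begin{equation}\label{eq:Hi}
H_i(X)=\nabla f_i(X)\frac{3N^{-1}-I_r}{2}+\beta X(N-I_r),\qquad
X^\top H_i(X)=\beta N(N-I_r).
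\end{equation}
We write $H:=n^{-1}\sum_iH_i$ and let $\mathbf H_k$ stack the matrices $H_i(X_{i,k})$. Algorithm~\ref{alg} is the method of \cite{LH} with a common random start, which the agents can generate from a shared seed.

\begin{algorithm}[ht]
\caption{RF-EXTRA \cite{LH} with a random start}\label{alg}
\begin{algorithmic}[1]
\Require $W$, $V=\theta I_n+(1-\theta)W$ with $\theta\in(0,1/2]$, stepsize $\alpha>0$, penalty $\beta>0$
\State Draw $X_0$ uniformly from $\St(d,r)$; set $X_{i,0}=X_0$ for all $i$ and $\mathbf s_0=-\alpha\mathbf H_0$
\For{$k=0,1,2,\dots$}
\State $\mathbf X_{k+1}=\mathbf W\mathbf X_k+\mathbf s_k$
\State $\mathbf s_{k+1}=\mathbf s_k+(\mathbf W-\mathbf V)\mathbf X_k-\alpha(\mathbf H_{k+1}-\mathbf H_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:theory}

We first construct a stable auxiliary recursion. We then use it twice: to keep the iterates away from the singularities of $f$, and to show that the signal grows in every direction. A local argument finishes the proof. All truncations and resets belong to the analysis only.

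\subsection{Standing assumptions}

\begin{assumption}[Low-rank model]\label{ass:model}
The matrix $A=UB+E$ is fixed, with $U\in\St(d,r)$ and $B=[b_1,\dots,b_T]\in\R^{r\times T}$. With $S:=BB^\top$,
\[
\kappa^{-2}I_r\preceq S\preceq I_r,\qquad \|U\|_\row^2\le\mu r,\qquad T\max_j\|b_j\|^2\le\mu r .
\]
\end{assumption}

\begin{assumption}[Sampling]\label{ass:sampling}
The $\omega_{aj}$ are independent Bernoulli$(p)$ variables, independent of $X_0$.
\end{assumption}

\begin{assumption}[Network]\label{ass:network}
The matrix $W$ is symmetric and doubly stochastic, with $\sigma_2(W)<1$. We put $\gamma:=\min\{\theta,(1-\sigma_2(W))/4\}$, where $\sigma_2(W):=0$ if $n=1$.
\end{assumption}

After scaling to unit spectral norm, every $\mu$-incoherent matrix of rank $r$ and condition number $\kappa$ has the form $UB$ above. Fix any number
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{100,\ \mu,\ r,\ \kappa^2,\ \log m,\ \beta,\ 1/\beta\}.
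\end{equation}
We write $x\lesssim y$, or $x=\tO(y)$, if the size of $x$ is at most $\Lambda^cy$ for an absolute constant $c$. Let $\eps:=\Lambda^{-c_0}$ and $\delta:=\eps^2$, where $c_0$ is a large absolute constant. \emph{No hidden exponent $c$ depends on $c_0$.} Thus each of the finitely many quantities of size $\tO(\sqrt\eps)$ below can be made smaller than any fixed negative power of $\Lambda$. Throughout this section we assume
\begin{equation}\label{eq:params}
p\min\{d,T\}\ge\delta^{-2},\qquad
\max_{a,j}|E_{aj}|\le\frac{\delta}{\sqrt{dT}},\qquad
0<\alpha\le\frac{\delta\gamma^2}{n^{5/2}} .
\end{equation}
In particular $\delta\ge m^{-1/2}$. The global part of the analysis covers $K:=\lfloor\Lambda^3/\alpha\rfloor$ iterations.

\subsection{Disagreement and sampling estimates}

The communication scheme enters only through the next lemma. Set $\mathbf H_{-1}:=0$.

\begin{lemma}[Disagreement as a convolution]\label{lem:network}
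There are fixed matrices $\Phi_t\in\R^{n\times n}$ with $\|\Phi_t\|_2\le(t+1)(1-\gamma)^t$ such that, as long as the iterates are defined,
\begin{equation}\label{eq:conv}
\bar X_{k+1}=\bar X_k-\alpha\bar H_k,\qquad
\mathbf X_k-\overline{\mathbf X}_k=-\alpha\sum_{s=0}^{k-1}(\Phi_{k-1-s}\otimes I_d)(\mathbf H_s-\mathbf H_{s-1}).
\end{equation}
\end{lemma}

\begin{proof}
With $\mathbf X_{-1}:=\mathbf X_0$, eliminating $\mathbf s_k$ gives
\[
\mathbf X_{k+1}=(I+\mathbf W)\mathbf X_k-\mathbf V\mathbf X_{k-1}-\alpha(\mathbf H_k-\mathbf H_{k-1}),\qquad k\ge0 .
\]
Averaging and telescoping proves the first identity. Take an eigenvector of $W$ orthogonal to $\mathbf 1_n$, with eigenvalue $1-g$, so that $4\gamma\le g<2$. The corresponding component starts at zero and has characteristic polynomial $z^2-(2-g)z+1-(1-\theta)g$. Nonreal roots satisfy $|z|^2=1-(1-\theta)g\le1-2\gamma$. If the roots $z_1,z_2$ are real, then $1-z_1$ and $1-z_2$ have sum $g$ and product $\theta g$, so both lie in $(\theta,g-\theta)$. In either case $|z_1|,|z_2|\le1-\gamma$. Let $\Phi_t$ act on this eigenvector by $\sum_{u=0}^tz_1^uz_2^{t-u}$, and let $\Phi_t\mathbf 1_n=0$.
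\end{proof}

To describe the sampling error, define
\[
\wt\omega_{aj}:=\frac{\omega_{aj}}p-1,\qquad
\wt D_j:=\frac{D_j}p-I_d,\qquad
\rho_j:=\frac{D_jy_j}{p}-Ub_j .
\]
Let $\wt\Omega:=(\wt\omega_{aj})$, $R:=[\rho_1,\dots,\rho_T]$, and $\wt E:=p^{-1}\Omega\odot E$, so that $R=\wt\Omega\odot(UB)+\wt E$. The error that column $j$ makes at $X$ is measured by
\[
\iota_j(X):=\|X^\top\wt D_jX\|_F+\sqrt T\,\|X^\top\rho_j\| .
\]
For fixed $|c_a|\le1$ and $t\ge1$, Bernstein's inequality and \eqref{eq:params} give
\begin{equation}\label{eq:bernstein}
\Pr\Bigl(\Bigl|\frac1d\sum_a\wt\omega_{aj}c_a\Bigr|>2t\delta\Bigr)\le2e^{-t}.
\end{equation}
The same bound holds for averages along a row.

\begin{lemma}[Typical mask and typical start]\label{lem:typical}
With probability at least $1-\Lambda^{-2}$, the mask has the following properties.
\begin{enumerate}
\item[(i)] Each row has at most $2pT$ ones, and each column has at most $2pd$ ones.
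\item[(ii)] $\|\wt\Omega\|_2\lesssim\delta\sqrt{dT}$ and $\|R\|_2\lesssim\delta$.
\item[(iii)] For all $a$, $\ \|\sum_j\wt\omega_{aj}b_jb_j^\top\|_F+\sqrt d\,\|\sum_jR_{aj}b_j\|\lesssim\delta$. For all $j$, $\ \iota_j(U)\lesssim\delta$.
\end{enumerate}
With probability at least $1-\Lambda^{-2}$, the start satisfies
\begin{equation}\label{eq:start}
\|X_0\|_\row\le\Lambda^2,\qquad \sigma_{\min}(U^\top X_0)\ge\Lambda^{-5}d^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Part (i) is Chernoff's bound. For fixed $|c_{aj}|\le1$, the matrix Bernstein inequality \cite{Tropp} gives
\[
\|(c_{aj}\wt\omega_{aj})\|_2\le2\sqrt{tm/p}+2t/p
\]
with probability at least $1-me^{-t}$. For $t=\Lambda^2$ the right side is $\tO(\delta\sqrt{dT})$. The entries of $UB$ are at most $\mu r/\sqrt{dT}$ in size, and (i) and Schur's test give $\|\wt E\|_2\le2\delta$. This proves (ii). In (iii), apply \eqref{eq:bernstein} entrywise with $t=\Lambda^2$ to the terms without $E$, and bound the terms with $E$ by (i) and \eqref{eq:params}.

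Each entry of $X_0$ exceeds $\Lambda/\sqrt d$ in size with probability at most $2e^{-\Lambda^2/2}$, which gives the row bound. Write $X_0=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Then $\|G\|_2\le3\sqrt d$ except with probability $e^{-d/2}$. The distance from a column of the square Gaussian matrix $U^\top G$ to the span of its other columns has law $|\mathcal N(0,1)|$. Its least singular value is at least $r^{-1/2}$ times the smallest such distance. Hence $\sigma_{\min}(U^\top G)\ge\Lambda^{-4}$ except with probability $r^{3/2}\Lambda^{-4}$, and \eqref{eq:start} follows.
\end{proof}

All deterministic estimates below assume (i)--(iii). We have
\begin{equation}\label{eq:envelope}
|\wt\omega_{aj}|+\sqrt{dT}\,|R_{aj}|\lesssim1+\omega_{aj}/p,
\end{equation}
and the right side has average at most $3$ along every row and column. If $\|X\|_\row,\|X'\|_\row\lesssim1$, then \eqref{eq:envelope}, (i), and Cauchy--Schwarz yield
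\begin{equation}\label{eq:iota}
|\iota_j(X)-\iota_j(X')|\lesssim\frac1{\sqrt d}\sum_a\Bigl(1+\frac{\omega_{aj}}p\Bigr)\|x_a-x_a'\|
\lesssim\min\Bigl\{\|X-X'\|_\row,\ \frac{\|X-X'\|_F}{\sqrt p}\Bigr\}.
\end{equation}

\subsection{The regular region and truncated local maps}

Define
\[
\mathcal R:=\bigl\{X:\ \|X\|_\row\le\Lambda^5,\ \ \|X^\top X-I_r\|_F\le\sqrt\eps,\ \ \max_j\iota_j(X)\le\eps\bigr\}.
\]
On $\mathcal R$ each $X^\top D_jX/p$ is close to $I_r$, so \eqref{eq:grad} and \eqref{eq:Hi} apply. We extend the maps $H_i$ from $\mathcal R$ to the whole space.

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $[Y]_t:=\varphi(\|Y\|_F/t)Y$. This map fixes the ball of radius $t$, has values of norm at most $2t$, and commutes with linear isometries. Its first and second derivatives are $\mathcal O(1)$ and $\mathcal O(1/t)$. Let $\wh X$ have rows $\wh x_a:=[x_a]_{\Lambda^5/\sqrt d}$. With $Z=U^\top\wh X$ and $N=I_r+[\wh X^\top\wh X-I_r]_{\sqrt\eps}$, define
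\begin{gather*}
P_j:=[\wh X^\top\wt D_j\wh X]_\eps,\qquad
q_j:=[\wh X^\top\rho_j]_{\eps/\sqrt T},\qquad
\wh v_j:=(N+P_j)^{-1}(Z^\top b_j+q_j),\\
\wh g_j:=p^{-1}D_j(\wh X\wh v_j-y_j)\wh v_j^\top,\qquad
\wh H_i(X):=n\sum_{j\in\mathcal C_i}\wh g_j\,\frac{3N^{-1}-I_r}2+\beta\wh X(N-I_r).
\end{gather*}
Then $\wh H_i=H_i$ on $\mathcal R$. Put $\wh H:=n^{-1}\sum_i\wh H_i$.

We compare $\wh H$ with the map of the fully observed noiseless problem. Its coefficients depend only on the \emph{summary} $\Gamma(X):=(U^\top X,X^\top X)$. For a pair $\Gamma=(Z,N)$ of $r\times r$ matrices with $N$ symmetric, let
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi_2(\Gamma):=-SZN^{-1}\frac{3N^{-1}-I_r}{2},\qquad
\Psi_1(\Gamma):=-N^{-1}Z^\top\Psi_2(\Gamma)+\beta(N-I_r),\\
F(\Gamma)=(F_1,F_2)(\Gamma):=\bigl(-Z\Psi_1(\Gamma)-\Psi_2(\Gamma),\ -2\beta N(N-I_r)\bigr).
\end{gathered}
\end{equation}
Every explicit $Z$ and $N$ on the right is to be read as $[Z]_{2\Lambda^5}$ and $I_r+[N-I_r]_{\sqrt\eps}$. These three functions then have global size and Lipschitz constant $\tO(1)$. Set
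\[
H^0(X):=\wh X\,\Psi_1(\Gamma(\wh X))+U\,\Psi_2(\Gamma(\wh X)),\qquad \Xi:=\wh H-H^0 .
\]
Direct substitution shows that $H^0$ is the map $\wh H$ with every $D_j/p$ replaced by $I_d$ and $E$ by $0$.

\begin{lemma}[Truncated maps]\label{lem:maps}
The following hold for all $X,Y,Y'\in\R^{d\times r}$.
\begin{enumerate}
\item[(a)] $\|\wh H_i(X)\|_\row\lesssim n$, the map $\wh H_i$ is $\tO(n)$-Lipschitz in both $\|\cdot\|_F$ and $\|\cdot\|_\row$, and
\[
\|\mathrm D^2\wh H_i(X)[Y,Y']\|_F\lesssim n\eps^{-1}\|Y\|_\row\|Y'\|_F .
\]
The maps $\wh H$ and $H^0$ satisfy these bounds without the factor $n$.
\item[(b)] $\|\Xi(X)\|_\row\lesssim\eps$, and $\Xi$ is $\tO(\eps)$-Lipschitz.
\item[(c)] $\|\wh g_j\|_F\lesssim1/(T\sqrt p)$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiply the rows of $X$, $U$, and $\wh H_i$ by $\sqrt d$, and the vectors $b_j,q_j,\wh v_j$ by $\sqrt T$. The norms $\|\cdot\|_\row$ and $\|\cdot\|_F$ become the maximum norm and the root-mean-square norm of an array. Apart from one multiplication by $n$, the map $\wh H_i$ is then built from an absolute number of operations of two kinds.

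The first kind is a weighted average $d^{-1}\sum_ac_{aj}z_a$ or $T^{-1}\sum_jc_{aj}z_j$, with $|c_{aj}|\lesssim1+\omega_{aj}/p$. By (i) and Schur's test, this linear operation has norm $\tO(1)$ in both array norms. The second kind applies, separately at each index, a cutoff, a sum or product of bounded quantities, or the inversion of a matrix close to $I_r$. Its first and second derivatives at each index are $\tO(1)$ and $\tO(1/\eps)$. After the initial row cutoff, all arrays have maximum norm $\tO(1)$. The root-mean-square norm of an indexwise product is at most the maximum norm of one factor times the root-mean-square norm of the other. The chain rule now gives (a).

(b) Let $v_j^0:=N^{-1}Z^\top b_j$. Then
\begin{equation}\label{eq:vdiff}
\wh v_j-v_j^0=(N+P_j)^{-1}(q_j-P_jv_j^0),
\end{equation}
so $\|\wh v_j\|\lesssim T^{-1/2}$ and $\|\wh v_j-v_j^0\|\lesssim\eps T^{-1/2}$. Write $\Delta$ for the change of a quantity between two inputs at Frobenius distance $t$. By (ii),
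\[
\sum_j\|\Delta q_j\|^2\lesssim\delta^2t^2,\qquad
\sum_j\|\Delta P_j\|_F^2\lesssim\|\wt\Omega\|_2^2\sum_a\|\Delta(\wh x_a\wh x_a^\top)\|_F^2\lesssim\delta^2Tt^2 .
\]
Also $\|\Delta N\|_F\lesssim t$ and $\|\Delta v_j^0\|\lesssim t/\sqrt T$. Hence \eqref{eq:vdiff} gives
\[
\|\Delta(\wh v_j-v_j^0)\|\lesssim\|\Delta q_j\|+(\|\Delta P_j\|_F+\eps t)/\sqrt T .
\]
Let $\mathcal V$ and $\mathcal V_0$ have columns $\wh v_j$ and $v_j^0$. We have shown that $\mathcal V-\mathcal V_0$ has Frobenius norm and Lipschitz constant $\tO(\eps)$, while those of $\mathcal V$ and $\mathcal V_0$ are $\tO(1)$. Up to the bounded Lipschitz right factor $(3N^{-1}-I_r)/2$, the map $\Xi$ equals
\[
\Bigl(\wh X(\mathcal V\mathcal V^\top-\mathcal V_0\mathcal V_0^\top)-UB(\mathcal V-\mathcal V_0)^\top\Bigr)
\ -\ R\mathcal V^\top\ +\ \sum_j\wt D_j\wh X\wh v_j\wh v_j^\top .
\]
The first term satisfies both claims by the bounds just proved. The second is $\tO(\delta)$-Lipschitz by (ii). In its row $\sum_jR_{aj}\wh v_j^\top$, replacing $\wh v_j$ by $v_j^0$ costs $\tO(\eps/\sqrt d)$ by \eqref{eq:envelope}, and the remainder is $\tO(\delta/\sqrt d)$ by (iii). The third term has rows $\wh x_a^\top\Sigma_a$, where $\Sigma_a=\sum_j\wt\omega_{aj}\wh v_j\wh v_j^\top$. The same replacement shows $\|\Sigma_a\|_F\lesssim\eps$. Finally,
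\[
\sum_a\|\Delta\Sigma_a\|_F^2\le\|\wt\Omega\|_2^2\sum_j\|\Delta(\wh v_j\wh v_j^\top)\|_F^2\lesssim\delta^2dt^2 .
\]
Since $\|\wh x_a\|\lesssim d^{-1/2}$, the third term satisfies both claims too.

(c) The vector $D_j(\wh X\wh v_j-y_j)$ has at most $2pd$ nonzero entries, each of size $\tO(1/\sqrt{dT})$. Multiply its norm by $\|\wh v_j\|/p$.
\end{proof}

\subsection{An auxiliary recursion with resets}

Given \emph{any} sequence $X_0,X_1,\dots$ in $\R^{d\times r}$, imitate \eqref{eq:conv} by setting $h_{i,-1}:=0$ and
\[
\wt X_{i,k}:=-\alpha\sum_{s<k}\sum_l(\Phi_{k-1-s})_{il}(h_{l,s}-h_{l,s-1}),\qquad
h_{i,k}:=\wh H_i(X_k+\wt X_{i,k}).
\]
Define
\begin{equation}\label{eq:xi}
h_k:=\frac1n\sum_ih_{i,k},\qquad
\xi_k:=h_k-H^0(X_k),\qquad
\nu_k:=\bigl(-U^\top\xi_k,\ -2\sym(\wh X_k^\top\xi_k)+\alpha h_k^\top h_k\bigr).
\end{equation}
These are functions of $X_0,\dots,X_k$. Let $\xi_k^{(j)}$ and $\nu_k^{(j)}$ be defined in the same way after deleting $\wh g_j$ from the map of the agent that owns column $j$. They do not involve column $j$ of the mask.

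\begin{lemma}[Perturbation terms]\label{lem:pert}
For every sequence, $\|\wt X_{i,k}\|_\row\lesssim\delta/n$ and $\|\xi_k\|_\row+\|\nu_k\|_F\lesssim\eps$. Both $\xi_k$ and $\nu_k$ are $\tO(\eps)$-Lipschitz with respect to $\max_{s\le k}\|X_s-X_s'\|_F$. Moreover,
\[
\|\xi_k-\xi_k^{(j)}\|_F+\|\nu_k-\nu_k^{(j)}\|_F\lesssim1/(T\sqrt p).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:network} and \eqref{eq:params} give
\[
\alpha\sum_{t\ge0}\max_i\sum_l|(\Phi_t)_{il}|\le\alpha\sqrt n\,\gamma^{-2}\le\delta/n^2 .
\]
With Lemma~\ref{lem:maps}(a), this bounds $\wt X_{i,k}$. For two sequences at distance $x$ up to time $k$, the largest change $y$ of the $\wt X_{i,s}$, $s\le k$, satisfies $y\lesssim(\delta/n)(x+y)$. Hence $y\lesssim\delta x/n$. Now write
\[
\xi_k=\Xi(X_k)+\frac1n\sum_i\bigl(\wh H_i(X_k+\wt X_{i,k})-\wh H_i(X_k)\bigr).
\]
By Lemma~\ref{lem:maps}(a), each difference has row norm $\tO(\delta)$. It is Lipschitz in $X_k$ with constant $\tO(n\eps^{-1}\cdot\delta/n)=\tO(\eps)$, and in $\wt X_{i,k}$ with constant $\tO(n)$. Together with Lemma~\ref{lem:maps}(b), this proves the size and Lipschitz bounds for $\xi_k$. Those for $\nu_k$ follow from \eqref{eq:xi} and $\alpha\le\eps$.

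Put $\phi=1/(T\sqrt p)\le1$. Deleting $\wh g_j$ changes one local map by $\tO(n\phi)$. The resulting largest change $y$ of the $\wt X_{i,s}$ satisfies $y\lesssim(\delta/n)(y+\phi)$. Thus $h_k$ changes by $\tO(ny+\phi)=\tO(\phi)$, and the last claim follows.
\end{proof}

Let $L\ge1$ be a fixed power of $\Lambda$ that bounds the Lipschitz constant of $F$, and put $\tau:=\lfloor1/(\alpha L)\rfloor$. The multiples of $\tau$ in $[0,K]$ are the \emph{reset times}. There are at most $2\Lambda^3L+1$ of them, however small $\alpha$ is. Let $\Pi$ consist of all lists $\pi=(\pi_k)$, indexed by the reset times, of pairs $(Z,N)$ with $N$ symmetric and $\|Z\|_2,\|N\|_2\le2$. Equip $\Pi$ with the norm $\|\pi\|:=\max_k\|\pi_k\|_F$. Its dimension and diameter are $\tO(1)$, so it has a fixed $1/m$-net $\Pi_0$ with
\begin{equation}\label{eq:net}
\log|\Pi_0|\lesssim1 .
\end{equation}
For $X_0\in\St(d,r)$ and $\pi\in\Pi$, define the auxiliary recursion by $\Gamma_0=\pi_0$ and, for $k<K$,
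\begin{equation}\label{eq:aux}
\begin{aligned}
X_{k+1}&=X_k\bigl(I_r-\alpha\Psi_1(\Gamma_k)\bigr)-\alpha U\Psi_2(\Gamma_k)-\alpha\xi_k,\\
\Gamma_{k+1}&=
\begin{cases}
\pi_{k+1},&\text{if $k+1$ is a reset time},\\
\Gamma_k+\alpha F(\Gamma_k)+\alpha\nu_k,&\text{otherwise}.
\end{cases}
\end{aligned}
\end{equation}
Here $\Gamma_k$ is a separate variable and need not equal $\Gamma(X_k)$. By \eqref{eq:Psi}, every $\Psi_1(\Gamma)$ is within $\tO(\sqrt\eps)$ of a positive semidefinite matrix of norm $\tO(1)$. Therefore
\begin{equation}\label{eq:prod}
\sup_\Gamma\|I_r-\alpha\Psi_1(\Gamma)\|_2^{\,k}\le\bigl(1+\tO(\alpha\sqrt\eps)\bigr)^K\le2,\qquad 0\le k\le K .
\end{equation}
The instability near saddles is thus confined to the equation for $\Gamma_k$, where the resets interrupt it.

\begin{lemma}[Stability]\label{lem:stable}
Let $(X_k,\Gamma_k)$ solve \eqref{eq:aux} with data $(X_0,\pi)$. Let $(X_k',\Gamma_k')$ solve it with data $(X_0',\pi')$ and with terms of norm at most $\phi$ added to each $\xi_k$ and $\nu_k$. Then
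\[
\max_{k\le K}\|X_k-X_k'\|_F\lesssim\|X_0-X_0'\|_F+\|\pi-\pi'\|+\phi .
\]
\end{lemma}

\begin{proof}
Let $x:=\max_k\|X_k-X_k'\|_F$ and $g:=\max_k\|\Gamma_k-\Gamma_k'\|_F$. Between resets, errors in $\Gamma_k$ are amplified by at most $(1+\alpha L)^\tau\le e$. Lemma~\ref{lem:pert} therefore gives
\[
g\lesssim\|\pi-\pi'\|+\eps x+\phi .
\]
By \eqref{eq:prod} and $\alpha K\lesssim1$, we have $\|X_k\|_F\lesssim1$. Subtracting the two recursions yields
\[
X_{k+1}-X_{k+1}'=(X_k-X_k')\bigl(I_r-\alpha\Psi_1(\Gamma_k')\bigr)+\alpha\,\tO(g+\eps x+\phi).
\]
Using \eqref{eq:prod} again, $x\lesssim\|X_0-X_0'\|_F+g+\eps x+\phi$. Substitute the bound on $g$ and absorb the term $\tO(\eps x)$.
\end{proof}

\subsection{Propagation of regularity}

From now on, $\Gamma_k=(Z_k,N_k):=\Gamma(\bar X_k)$ is the summary of the true averaged iterate. Unless other arguments are shown, $\xi_k$ and $\nu_k=(\nu_{k,1},\nu_{k,2})$ are evaluated along $(\bar X_s)$.

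\begin{lemma}[The iterates remain regular]\label{lem:regular}
Outside the exceptional events of Lemma~\ref{lem:typical} and a further event of probability at most $\Lambda^{-2}$, the following hold for all $k\le K$. The iterates are defined, $\|N_k-I_r\|_F\lesssim\eps$, and
\begin{equation}\label{eq:ball}
X_{1,k},\dots,X_{n,k}\in\{X:\|X-\bar X_k\|_\row\le\eps^{3/2}\}\subset\mathcal R .
\end{equation}
Moreover, $(\bar X_s,\Gamma_s)_{s\le k}$ solves \eqref{eq:aux} for the list $\pi^k\in\Pi$ that equals $\Gamma_s$ at reset times $s\le k$ and $(0,I_r)$ at later ones.
\end{lemma}

\begin{proof}
\emph{Step 1: the random event.} Call the multiples of $\lceil\delta/\alpha\rceil$ in $[0,K]$ checkpoints. There are at most $\Lambda^3/\delta+1\le m^2$ of them. For $\pi\in\Pi_0$, let $X_k^{(j)}(\pi)$ solve \eqref{eq:aux} from $X_0$ with $\xi^{(j)},\nu^{(j)}$ in place of $\xi,\nu$. This sequence is defined for every mask and is independent of column $j$ of the mask.

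Its row truncation $Y=\wh X_k^{(j)}(\pi)$ always satisfies $\|Y\|_\row\le2\Lambda^5$. Condition on $X_0$ and the other columns, and apply \eqref{eq:bernstein} to the entries of $Y^\top\wt D_jY$ and $\sqrt T\,Y^\top\wt D_jUb_j$ with $t=\log|\Pi_0|+\Lambda^2\lesssim1$. The contribution of $E$ to $\iota_j(Y)$ is $\tO(\delta)$ whenever (i) holds. A union bound shows that, outside a further event of probability $\Lambda^{-2}$,
\begin{equation}\label{eq:loo}
\iota_j\bigl(\wh X_k^{(j)}(\pi)\bigr)\lesssim\delta
\qquad\text{for all $j$, all $\pi\in\Pi_0$, and all checkpoints $k$.}
\end{equation}

\emph{Step 2: summary and row norms.} We argue by induction. Suppose that \eqref{eq:ball} holds at all times $s<k$. No cutoff is active at those times, so Lemma~\ref{lem:network} gives the first line of \eqref{eq:aux} for $\bar X_{s+1}$. Expanding $\Gamma(\bar X_s-\alpha h_s)$ and using $N\Psi_1+Z^\top\Psi_2=\beta N(N-I_r)$ gives
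\begin{equation}\label{eq:summary}
\Gamma_{s+1}=\Gamma_s+\alpha F(\Gamma_s)+\alpha\nu_s,\qquad s<k .
\end{equation}
Its second component reads
\begin{equation}\label{eq:N}
N_{s+1}-I_r=\mathcal T(N_s-I_r)+\alpha\nu_{s,2},\qquad
\mathcal T(Y):=(1-2\alpha\beta)Y-2\alpha\beta Y^2 .
\end{equation}
The map $\mathcal T$ fixes $0$ and is $1$-Lipschitz on $\{\|Y\|_F\le1/2\}$. Since $N_0=I_r$, we obtain $\|N_s-I_r\|_F\lesssim\alpha K\eps\lesssim\eps$ for $s\le k$. In particular $\pi^k\in\Pi$, and \eqref{eq:summary} proves the last assertion of the lemma. Also $\|\Psi_2(\Gamma_s)\|_2\le2$. Thus \eqref{eq:start}, \eqref{eq:prod}, and Lemma~\ref{lem:pert} give
\[
\|\bar X_s\|_\row\le2\bigl(\Lambda^2+2\Lambda^3\sqrt{\mu r}+\tO(\eps)\bigr)\le\Lambda^5/2,\qquad s\le k .
\]

\emph{Step 3: sampling errors.} Let $s\le k$ be the latest checkpoint, and choose $\pi\in\Pi_0$ within $1/m$ of $\pi^k$. By Lemmas~\ref{lem:pert} and~\ref{lem:stable},
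\[
\|\bar X_s-X_s^{(j)}(\pi)\|_F\lesssim\frac1m+\frac1{T\sqrt p}\lesssim\frac1{T\sqrt p}.
\]
Row truncation is Lipschitz and fixes $\bar X_s$. Hence \eqref{eq:iota} and \eqref{eq:loo} give $\iota_j(\bar X_s)\lesssim\delta+1/(Tp)\lesssim\delta$. Each iteration moves $\bar X$ by $\tO(\alpha)$ in row norm, so $\|\bar X_k-\bar X_s\|_\row\lesssim\delta$. By \eqref{eq:iota} again, every $X$ in the ball in \eqref{eq:ball} has $\iota_j(X)\lesssim\eps^{3/2}$. By Step 2 it also has $\|X^\top X-I_r\|_F\lesssim\eps$ and $\|X\|_\row\le\Lambda^5$, so it lies in $\mathcal R$. Finally, $\|X_{i,k}-\bar X_k\|_\row\lesssim\delta$ by Lemma~\ref{lem:pert}. This proves \eqref{eq:ball} at time $k$.
\end{proof}

\subsection{Reflection symmetry and growth of the signal}

The bound $\|\nu_k\|_F\lesssim\eps$ is far too weak to follow a signal $Z_k$ of size $d^{-1/2}$. We improve it by symmetry. For $Q\in O(r)$, put $(Z,N)^Q:=(ZQ,Q^\top NQ)$, and let $Q$ act on lists term by term.

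We use concentration of Haar measure \cite[Theorem~5.17]{Meckes}, applied to the first $r<d$ columns of a random element of $SO(d)$. If $g:\St(d,r)\to\R$ is $1$-Lipschitz, then, for an absolute constant $c>0$,
\begin{equation}\label{eq:haar}
\Pr\bigl(|g(X_0)-\mathbb Eg(X_0)|>t\bigr)\le2e^{-cdt^2}.
\end{equation}

\begin{lemma}[The perturbation inherits the symmetries of the summary]\label{lem:symmetry}
Outside a further event of probability at most $\Lambda^{-2}$, there are $\eta_k\ge0$ with $\alpha\sum_{k<K}\eta_k\lesssim\eps/\sqrt d$ such that
\begin{equation}\label{eq:symmetry}
\|\nu_k^Q-\nu_k\|_F\le2\eta_k+\tO(\eps)\max_{s\le k}\|\Gamma_s^Q-\Gamma_s\|_F
\qquad\text{for all $k<K$ and $Q\in O(r)$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix a mask satisfying (i)--(iii). Let $\nu_k(X_0,\pi)$ be the value of $\nu_k$ along \eqref{eq:aux}. By Lemmas~\ref{lem:pert} and~\ref{lem:stable}, this function is $\tO(\eps)$-Lipschitz on $\St(d,r)\times\Pi$. Define
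\[
\bar\nu_k(\pi):=\mathbb E_{X_0}\nu_k(X_0,\pi),\qquad
\eta_k:=\sup_{\pi\in\Pi}\|\nu_k(X_0,\pi)-\bar\nu_k(\pi)\|_F .
\]
Apply \eqref{eq:haar} to each of the $2r^2$ entries and each $\pi\in\Pi_0$. By \eqref{eq:net} and Lipschitz continuity in $\pi$, we get $\mathbb E\eta_k\lesssim\eps/\sqrt d$. Markov's inequality then bounds $\alpha\sum_k\eta_k$ as claimed.

All our maps, including the cutoffs, are equivariant under $O(r)$, so $\nu_k(X_0Q,\pi^Q)=\nu_k(X_0,\pi)^Q$. Since $X_0Q$ has the same law as $X_0$, it follows that $\bar\nu_k(\pi)^Q=\bar\nu_k(\pi^Q)$. Hence, simultaneously for all $\pi$ and $Q$,
\[
\|\nu_k(X_0,\pi)^Q-\nu_k(X_0,\pi)\|_F
\le2\eta_k+\|\bar\nu_k(\pi^Q)-\bar\nu_k(\pi)\|_F
\le2\eta_k+\tO(\eps)\|\pi^Q-\pi\| .
\]
Take $\pi=\pi^k$ from Lemma~\ref{lem:regular}, and note that every $Q$ fixes $(0,I_r)$.
\end{proof}

\begin{lemma}[Alignment]\label{lem:align}
Let $k_1:=\lceil\Lambda^3/(4\alpha)\rceil$. On the events above, $d_s(\bar X_k,U)\lesssim\sqrt\eps$ for $k_1\le k\le K$.
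\end{lemma}

\begin{proof}
\emph{Step 1: a directional error bound.} Since $F_1(Z,I_r)=(I_r-ZZ^\top)SZ$, equation \eqref{eq:summary} gives
\begin{equation}\label{eq:Z}
Z_{k+1}=Z_k+\alpha(I_r-Z_kZ_k^\top)SZ_k+\alpha\Delta_k,\qquad
\Delta_k:=\Upsilon(\Gamma_k)+\nu_{k,1},
\end{equation}
where $\Upsilon(Z,N):=F_1(Z,N)-F_1(Z,I_r)$. Fix $k<K$ and a unit vector $w$. For the reflection $Q=I_r-2ww^\top$, we have $\|YQ-Y\|_F=2\|Yw\|$ for every $Y$. Put
\[
z:=\max_{s\le k}\|Z_sw\|+d^{-1/2},\qquad y:=\max_{s\le k}\|QN_sQ-N_s\|_F .
\]
The map $\mathcal T$ in \eqref{eq:N} commutes with conjugation by $Q$. Hence \eqref{eq:symmetry} yields
\[
y\le\alpha\sum_{s<k}\|\nu_s^Q-\nu_s\|_F\lesssim\eps(y+z),\qquad\text{and so}\qquad y\lesssim\eps z .
\]
On the convex set where $\|Z\|_2\le2$ and $\|N-I_r\|_F\le\sqrt\eps$, no cutoff is active. There $\Upsilon$ has first and second derivatives $\tO(1)$ and vanishes at $N=I_r$. Its Lipschitz constant in $Z$ is therefore $\tO(\|N-I_r\|_F)$. By equivariance,
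\[
2\|\Upsilon(\Gamma_k)w\|=\|\Upsilon(Z_kQ,QN_kQ)-\Upsilon(Z_k,N_k)\|_F\lesssim\eps\|Z_kw\|+y\lesssim\eps z .
\]
Applying \eqref{eq:symmetry} to $\nu_{k,1}$ as well, we conclude that, for every unit vector $w$,
\begin{equation}\label{eq:directional}
\|\Delta_kw\|\lesssim\eta_k+\eps\Bigl(\max_{s\le k}\|Z_sw\|+d^{-1/2}\Bigr).
\end{equation}

\emph{Step 2: no direction of the signal collapses.} Put $\eps_k:=\eps+\sqrt d\,\eta_k$, so that $\alpha\sum_{k<K}\eps_k\lesssim\eps$. We claim that, for all $k\le K$,
\begin{equation}\label{eq:monotone}
\|Z_sw\|\le2\kappa\|Z_kw\|\qquad\text{for all $s\le k$ and all $w$.}
\end{equation}
This is trivial at time $0$. Suppose that it holds up to time $k<K$, and let $s\le k$. By \eqref{eq:start}, $\sigma_{\min}(Z_s)\ge\Lambda^{-5}d^{-1/2}/(2\kappa)$. Then \eqref{eq:directional} shows that $\mathcal E_s:=\Delta_sZ_s^{-1}$ satisfies $\|\mathcal E_s\|_2\lesssim\eps_s$, and \eqref{eq:Z} becomes
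\begin{equation}\label{eq:mult}
Z_{s+1}=(I_r+\alpha J_s)Z_s,\qquad J_s:=(I_r-Z_sZ_s^\top)S+\mathcal E_s .
\end{equation}
We have $\|Z_s\|_2^2\le\|N_s\|_2\le1+\tO(\eps)$. With $u=Z_sw$, it follows that
\[
\|S^{1/2}Z_{s+1}w\|^2
\ge u^\top Su+2\alpha u^\top S(I_r-Z_sZ_s^\top)Su+2\alpha u^\top S\mathcal E_su
\ge\bigl(1-\tO(\alpha\eps_s)\bigr)\|S^{1/2}Z_sw\|^2 .
\]
The product of these factors over any interval is at least $1/4$. Since $\kappa^{-1}I_r\preceq S^{1/2}\preceq I_r$, this proves \eqref{eq:monotone} at time $k+1$.

\emph{Step 3: all directions grow.} Let $M_k:=(Z_kZ_k^\top)^{-1}-I_r$. By \eqref{eq:mult},
\[
I_r+M_{k+1}=(I_r+\alpha J_k)^{-\top}(I_r+M_k)(I_r+\alpha J_k)^{-1},\qquad
(I_r+M_k)J_k=M_kS+(I_r+M_k)\mathcal E_k .
\]
Because $\alpha\|J_k\|_2\le1/2$ and $\alpha^2(1+\|J_k\|_2^2)\lesssim\alpha\eps_k$, expansion gives
\[
M_{k+1}=(I_r-\alpha S)M_k(I_r-\alpha S)+\tO\bigl(\alpha\eps_k(1+\|M_k\|_2)\bigr).
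\]
Thus $\|M_{k+1}\|_2\le\bigl(1-\alpha/\Lambda+\tO(\alpha\eps_k)\bigr)\|M_k\|_2+\tO(\alpha\eps_k)$. Iterating from $\|M_0\|_2\le\Lambda^{10}d$, we obtain
\[
\|M_k\|_2\le2\Lambda^{10}d\,e^{-\alpha k/\Lambda}+\tO(\eps).
\]
For $k\ge k_1$ the exponential is at most $m^{-25}$, so all singular values of $Z_k$ are $1+\tO(\eps)$. Consequently $\|\bar X_k-UZ_k\|_F^2=\operatorname{tr}(N_k-Z_k^\top Z_k)\lesssim\eps$. Replacing $Z_k$ by its orthogonal polar factor finishes the proof.
\end{proof}

\subsection{Global linear convergence}

\begin{theorem}[Recovery from a random start]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{ass:model}--\ref{ass:network} hold, let $\Lambda$ satisfy \eqref{eq:Lambda}, and suppose that
\[
p\ge\frac{\Lambda^C}{\min\{d,T\}},\qquad
\max_{a,j}|E_{aj}|\le\frac{1}{\Lambda^{C}\sqrt{dT}},\qquad
0<\alpha\le\frac{\gamma^2}{\Lambda^Cn^{5/2}} .
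\]
With probability at least $1-1/\Lambda$, Algorithm~\ref{alg} evaluates gradients only at points where the $f_i$ are smooth, and there is $X_\infty\in\St(d,r)$ with $\nabla f(X_\infty)=0$ such that
\begin{align}
\max_i\|X_{i,k}-X_\infty\|_F&\le\Lambda^C\exp\Bigl(-\frac{\alpha k-\Lambda^3}{4\Lambda}\Bigr)\qquad\text{for all }k\ge0,\label{eq:rate}\\
d_s(X_\infty,U)&\le\Lambda^C\,\frac{\|\Omega\odot E\|_2}{p}.\label{eq:error}
\end{align}
If $E=0$, then $X_\infty$ is a global minimizer and $X_\infty v_j(X_\infty)=y_j$ for every $j$. That is, every agent recovers all of its columns exactly in the limit.
\end{theorem}

\begin{proof}
Take $C=4c_0$, so that \eqref{eq:params} holds. The events of the preceding lemmas hold together with probability at least $1-4\Lambda^{-2}\ge1-1/\Lambda$. We work on their intersection.

\emph{Step 1: linearization.} Let $X^\star=UQ$ with $Q\in O(r)$. By (iii), $X^\star\in\mathcal R$. On $\mathcal R$, the map $H^0$ agrees with the rational map given by \eqref{eq:Psi} without cutoffs. Within Frobenius distance $1/4$ of $X^\star$, that map has second derivative $\tO(1)$. Its derivative at $X^\star$ is
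\[
\mathcal L(Y)=(I_d-UU^\top)YQ^\top SQ+2\beta X^\star\sym(X^{\star\top}Y).
\]
The operator $\mathcal L$ is self-adjoint. Its kernel is $\{X^\star Y:Y^\top=-Y\}$, and its other eigenvalues lie in $[1/\Lambda,2\Lambda]$. Since $H=H^0+\Xi$ on $\mathcal R$, Lemma~\ref{lem:maps}(b) gives
\begin{equation}\label{eq:linear}
\|H(X')-H(X)-\mathcal L(X'-X)\|_F\lesssim\sqrt\eps\,\|X'-X\|_F
\end{equation}
for $X,X'\in\mathcal R$ within $\tO(\sqrt\eps)$ of $X^\star$. By \eqref{eq:Hi}, $X^\top H(X)$ is symmetric. The component of $H(X)$ in $\ker\mathcal L$ therefore has norm at most $\|X-X^\star\|_F\|H(X)\|_F\le\|H(X)\|_F/2$. Using $(I-\alpha\mathcal L)^2\preceq I-\alpha\mathcal L$, we get
\begin{equation}\label{eq:contract}
\|(I-\alpha\mathcal L)H(X)\|_F\le\Bigl(1-\frac{3\alpha}{8\Lambda}\Bigr)\|H(X)\|_F .
\end{equation}

\emph{Step 2: geometric decay.} Put
\[
\lambda:=1-\frac{\alpha}{4\Lambda},\qquad
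\psi_k:=\min\{1,\lambda^{k-k_1}\},\qquad
c_H:=\max\Bigl\{1,\sup_X\|\wh H(X)\|_F\Bigr\}\lesssim1 .
\]
We prove by induction that, for all $k\ge0$,
\begin{equation}\label{eq:induction}
\bar X_k,X_{i,k}\in\mathcal R,\qquad
\|X_{i,k}-\bar X_k\|_F\le\eps\psi_k/n,\qquad
\|H(\bar X_k)\|_F\le c_H\psi_k .
\end{equation}
The case $k=0$ follows from Lemma~\ref{lem:regular}. Assume \eqref{eq:induction} up to time $k$. For $s\le k$, Lemmas~\ref{lem:network} and~\ref{lem:maps}(a) give
\begin{equation}\label{eq:step}
\bar X_{s+1}-\bar X_s=-\alpha H(\bar X_s)+\tO(\alpha\eps\psi_s),\qquad
\|\bar X_{s+1}-\bar X_s\|_F\le2\alpha c_H\psi_s .
\end{equation}
Hence every block of $\mathbf H_s-\mathbf H_{s-1}$ has norm $\tO(n\psi_s)$ for $0\le s\le k$. Since $\psi_{k-t}\le\lambda^{-t-1}\psi_{k+1}$ and $(1-\gamma)/\lambda\le1-\gamma/2$, formula \eqref{eq:conv} yields
\[
\|X_{i,k+1}-\bar X_{k+1}\|_F
\lesssim\alpha n^{3/2}\sum_{t=0}^k(t+1)(1-\gamma)^t\psi_{k-t}
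\lesssim\frac{\alpha n^{3/2}}{\gamma^2}\psi_{k+1}
\le\frac{\delta}{n}\psi_{k+1}.
\]
This proves the second claim at time $k+1$.

For $k+1\le K$, the first claim is \eqref{eq:ball}. For $k+1>K$, note that $\psi_K\le e^{-\Lambda^2/8}\le m^{-12}$. By \eqref{eq:step}, all iterates at times $K,\dots,k+1$ are within $\tO(m^{-12})$ of $\bar X_K$ in Frobenius norm. They thus lie in the ball \eqref{eq:ball} around $\bar X_K$, and hence in $\mathcal R$.

The third claim is trivial if $k+1\le k_1$. Otherwise, Lemma~\ref{lem:align}, the preceding paragraph, and \eqref{eq:step} place $\bar X_k$ and $\bar X_{k+1}$ within $\tO(\sqrt\eps)$ of a common point $X^\star$. Combining \eqref{eq:linear}, \eqref{eq:contract}, and \eqref{eq:step},
\[
\|H(\bar X_{k+1})\|_F\le\Bigl(1-\frac{3\alpha}{8\Lambda}+\tO(\alpha\sqrt\eps)\Bigr)c_H\psi_k\le c_H\psi_{k+1}.
\]
This completes the induction. Summing \eqref{eq:step} shows that all agents converge to a common point $X_\infty\in\mathcal R$ and proves \eqref{eq:rate}. We have $H(X_\infty)=0$. The second identity in \eqref{eq:Hi} gives $X_\infty\in\St(d,r)$, and the first then gives $\nabla f(X_\infty)=0$.

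\emph{Step 3: accuracy of the limit.} Let $X^\star=UQ$ be a nearest point to $X_\infty$. Then $X_\infty-X^\star$ has norm $\tO(\sqrt\eps)$ and is orthogonal to $\ker\mathcal L$. By \eqref{eq:linear},
\[
d_s(X_\infty,U)\le2\Lambda\|H(X^\star)\|_F=2\Lambda\|\nabla f(U)\|_F .
\]
Let $\mathcal V$ have columns $v_j=v_j(U)$. By \eqref{eq:grad}, $v_j-b_j$ is $(U^\top D_jU/p)^{-1}$ times column $j$ of $U^\top\wt E$. Hence $\|\mathcal V-B\|_F\lesssim\|\wt E\|_2$, and
\[
\nabla f(U)=\sum_jp^{-1}D_jU(v_j-b_j)v_j^\top-\wt E\mathcal V^\top .
\]
The rows of $U$ have norm $\tO(d^{-1/2})$, we have $\|v_j\|\lesssim T^{-1/2}$, and (i) gives $\|\Omega/p\|_2\le2\sqrt{dT}$. The sum over $j$ therefore has norm $\tO(\|\mathcal V-B\|_F)$. Thus $\|\nabla f(U)\|_F\lesssim\|\wt E\|_2$, which proves \eqref{eq:error}. If $E=0$, then $X_\infty=UQ$ and $v_j(X_\infty)=Q^\top b_j$, giving exact recovery.
\end{proof}

\begin{remark}
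Take $\beta=1$ and the smallest admissible $\Lambda$ and $p$. The expected number of observed entries is then at most $(d+T)\Lambda^C$, for any network. A rank-$r$ matrix has $r(d+T-r)$ degrees of freedom, so this is optimal up to polylogarithmic factors when $\mu$, $r$, and $\kappa$ are polylogarithmic. With the largest admissible stepsize, accuracy $\epsilon_\star\le1/2$ takes $n^{5/2}\gamma^{-2}\,\mathrm{poly}(\Lambda)\log(1/\epsilon_\star)$ communication rounds. The exponent $C$ is large, and neither it nor the network factor has been optimized. In particular, the theorem does not cover the specific instance in \cite{LH}, whose expected sample size equals the number of degrees of freedom.
\end{remark}

\section{Gradient Tracking and Riemannian Gradient Descent}\label{sec:other}

Little of the proof is specific to the EXTRA recursion.

\begin{corollary}[Other first-order methods]\label{cor:other}
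Theorem~\ref{thm:main} also holds for the following methods, started from the same random point.
\begin{enumerate}
\item[(a)] Gradient tracking with the maps $H_i$, where now $\gamma=(1-\sigma_2(W))/4$:
\[
\mathbf X_{k+1}=\mathbf W(\mathbf X_k-\alpha\mathbf Y_k),\qquad
\mathbf Y_{k+1}=\mathbf W\mathbf Y_k+\mathbf H_{k+1}-\mathbf H_k,\qquad
\mathbf Y_0=\mathbf H_0 .
\]
\item[(b)] Centralized Riemannian gradient descent with $0<\alpha\le\Lambda^{-C}$, in which $X_{k+1}$ is the polar factor of $X_k-\alpha\operatorname{grad}f(X_k)$. Here we take $n=1$ and $\beta=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Unrolling the recursion gives \eqref{eq:conv} with $\Phi_t=(t+1)(W-\mathbf 1_n\mathbf 1_n^\top/n)^{t+1}$. Thus Lemma~\ref{lem:network} holds, and no other property of the communication scheme was used.

(b) On $\St(d,r)\cap\mathcal R$ we have $\operatorname{grad}f=H$ and $X^\top H(X)=0$. The update is therefore $X_{k+1}=X_k-\alpha h_k$, where $h_k=\wh H(X_k)+\zeta(X_k)$ and
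\[
\zeta:=\alpha^{-1}(\wh X-\alpha\wh H)\bigl(I_r-(I_r+\alpha^2\wh H^\top\wh H)^{-1/2}\bigr).
\]
The map $\zeta$ is equivariant, satisfies $\|\zeta\|_\row\lesssim\alpha\|\wh H\|_F$, and is $\tO(\alpha)$-Lipschitz as a function of the bounded pair $(\wh X,\wh H)$. With this $h_k$ in \eqref{eq:xi} and with zero disagreement, Lemma~\ref{lem:pert} and estimate \eqref{eq:step} remain valid. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved that RF-EXTRA recovers an incoherent low-rank matrix from a random start, although the objective it minimizes is nonconvex and discontinuous. The required sample size is nearly linear in the dimensions and independent of the network. Resetting the summary variables makes a leave-one-out argument possible near saddles, and reflection symmetry keeps the sampling error below the signal in every direction. Two questions remain open here. One is whether a random start can match the linear dependence on the rank achieved with a designed initialization in \cite{CLY}. The other is whether global convergence persists when each column has only slightly more than $r$ observed entries.

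\end{document}
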